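\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dF}{d_{\cF}}
\newcommand{\dH}{d_{\cH^\beta}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sel}{sel}
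\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Sharp Approximation and Estimation Rates of\\ Generative Adversarial Networks with Bounded Discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Generative Adversarial Networks (GANs) whose ReLU discriminator is bounded but has no Lipschitz constraint. The data have an $\alpha$-H\"older density on a convex body in $\RR^d$, as in the framework of Chen, Liao, Zha and Zhao. Let the generator have $J$ parameters and the discriminator $\bar J$, and put $\gamma=\min\{\alpha/d,\,2/(d-1)\}$. Up to logarithms, we show that the worst-case value of the population game is $J^{-\gamma}\min\{1,(\bar J/J)^{1/2}\}$. We then prove a lower bound for the exact global minimizers. Once the discriminator is larger than the generator, training behaves like fitting a median, and the expectation of one fixed smooth function can be wrong by $J^{-\gamma}$ even when sampling noise is negligible. This determines the true rate of the estimator of Chen et al.\ in Wasserstein distance, which is polynomially slower than the rate they state. It also shows that shrinking the discriminator to polylogarithmic size can improve the same generator by a polynomial factor.
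\end{abstract}

\section{Introduction}

A GAN \cite{goodfellow} estimates a distribution $\mu$ from the empirical measure $\hat\mu_n$ of $n$ independent samples by solving
\begin{equation}\label{eq:gan}
\hat g\in\argmin_{g\in\cG}\ \dF(g_\sharp\rho,\hat\mu_n),
\qquad
\dF(\mu,\nu)=\sup_{f\in\cF}\int f\,d(\mu-\nu).
\end{equation}
Here $\rho$ is a latent distribution, $\cG$ is a class of generator networks, and $\cF$ is a symmetric class of discriminator networks. The quantity $\dF$ is called the neural net distance \cite{arora}.

The discriminator can be normalized by bounding its slope or only its range. Chen, Liao, Zha and Zhao \cite{chen} use both normalizations. Their low-dimensional results impose a Lipschitz constraint. Their main result, on H\"older densities over convex bodies, bounds only the output and the individual weights. It states the rate $n^{-\beta/(2\beta+d)}$ for test functions of smoothness $\beta\ge1$, using a generator sized for approximation in Wasserstein distance.

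The difference between the two normalizations is easy to overlook, since either class approximates every smooth test function. However, a bounded network of logarithmic depth can be very steep, so it also penalizes fine details that smooth test functions barely see. This leads to three questions.

\begin{itemize}
\item {\it (Q1)}. How large must a generator be to fool all bounded discriminators of a given size?
\item {\it (Q2)}. If the generator is too small to reproduce the fine details, does the minimizer of \eqref{eq:gan} still reproduce the coarse features of the data?
\item {\it (Q3)}. For a fixed generator and ample data, is a larger discriminator better?
\end{itemize}

\subsection{Main results}

Let $J$ and $\bar J$ be the numbers of nonzero parameters of the generator and the discriminator, and let $\gamma=\min\{\alpha/d,2/(d-1)\}$. The first exponent comes from the density and the second from the boundary of the support.

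\medskip
\noindent{\bf Results on approximation}. Theorem \ref{thm:approx} answers {\it (Q1)} for both orderings of the two sizes:
\[
\sup_\mu\,\inf_{g\in\cG}\dF(g_\sharp\rho,\mu)=\tilde\Theta\Big(J^{-\gamma}\min\big\{1,\sqrt{\bar J/J}\big\}\Big).
\]

\noindent{\bf Results for large discriminators}. The answer to {\it (Q2)} is no. Suppose $\bar J$ exceeds $J$ by a polylogarithmic factor and sampling noise is negligible. Theorem \ref{thm:lower} gives a distribution for which every minimizer of \eqref{eq:gan} misestimates the mean of a fixed $C^\infty$ function by $\tilde\Omega(J^{-\gamma})$. For the network sizes of \cite{chen} and $1\le\beta<\alpha+1$, we obtain
\begin{equation}\label{eq:truerate}
\sup_\mu\EE\big[\dH(\hat g_\sharp\rho,\mu)\big]
=\tilde\Theta\Big(n^{-\frac{\beta}{2\beta+d}\cdot\frac{\min\{\alpha,\,2d/(d-1)\}}{\alpha+1}}\Big).
\end{equation}
The second factor in the exponent is less than one. Hence the rate stated in \cite[Section 3]{chen} does not hold in this range, which includes the Wasserstein-1 distance for every $\alpha>0$.

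\medskip
\noindent{\bf Results for small discriminators}. The answer to {\it (Q3)} is also no. With $\bar J$ polylogarithmic, the error is $\tO\big((J^{-1-2\gamma}+n^{-1})^{\min\{\beta/d,\,1/2\}}\big)$. Given ample data, this is polynomially smaller than $J^{-\gamma}$ whenever $\alpha\le\beta$ or $2\beta\ge d$.

For example, take $d=2$ and $\alpha=\beta=1$. The Wasserstein rate stated in \cite{chen} is $n^{-1/4}$, and the true rate of that estimator is $n^{-1/8}$. Keeping its generator and shrinking its discriminator gives $n^{-1/4}$.

\medskip
\noindent{\bf Roadmap}: Section \ref{sec:pre} fixes the setting. Sections \ref{sec:approx}--\ref{sec:small} state the results, and Section \ref{sec:related} compares them with earlier work. Sections \ref{sec:pfapprox} and \ref{sec:pfstat} contain the proofs, apart from one network construction given in Appendix \ref{app:sampler}. Section \ref{sec:discuss} discusses what remains open.

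\medskip
\noindent{\bf Notations}: For a signed measure $\sigma$, we write $\sigma(f)=\int f\,d\sigma$, and $\|\sigma\|_1$ is its total variation norm. We put $t_+=\max\{t,0\}$, $t_-=(-t)_+$ and $\clip(t)=\max\{-1,\min\{t,1\}\}$. The symbols $O,\Omega,\Theta$ hide constants independent of $n,J,\bar J$ and $\mu$. A tilde also hides powers of $\log n$. All statements are for sufficiently large $n$.

\section{Preliminary}\label{sec:pre}

\subsection{Data distributions and metrics}

Let $d\ge2$ and $D=[-1,1]^d$, and let $\rho$ be uniform on $[0,1]^d$. For $r>0$, the H\"older space $\cH^r$ consists of functions with bounded derivatives up to order $\lceil r\rceil-1$, the highest of which are H\"older with exponent $r+1-\lceil r\rceil$. Its norm is the sum of these sup norms and seminorms. For $\beta\ge1$, let
\[
\dH(\mu,\nu)=\sup\big\{(\mu-\nu)(f):\|f\|_{\cH^\beta(\RR^d)}\le1\big\}.
\]
For measures on $D$, the case $\beta=1$ is equivalent to the Wasserstein-1 distance $W_1$.

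\begin{assumption}\label{ass:data}
Fix $\alpha>0$, $C\ge1$ and $0<\tau\le2^{-d-1}$. The distribution $\mu$ is supported on a convex body $\cX\subset D$, on which it has a density $p\ge\tau$ with $\|p\|_{\cH^\alpha(\cX)}\le C$.
\end{assumption}

Let $\cP$ be the class of these distributions, and $\cP_\square$ the subclass with $\cX=D$. Every result below holds for both of the choices
\[
(\cQ,\gamma)=\Big(\cP,\ \min\Big\{\frac\alpha d,\frac2{d-1}\Big\}\Big)
\qquad\text{and}\qquad
(\cQ,\gamma)=\Big(\cP_\square,\ \frac\alpha d\Big).
\]

\subsection{Network architectures}

We use the sparse ReLU networks of \cite{chen}. All weights, intercepts and output coordinates lie in $[-1,1]$. The class $\cG$ consists of such networks $\RR^d\to\RR^d$ with at most $J$ nonzero parameters. The class $\cF$ consists of such networks $\RR^d\to\RR$ with at most $\bar J$ nonzero parameters. When $C=1$, these are exactly the classes of \cite[Section 3]{chen} for data in $D$. Our lower bounds use only distributions that satisfy Assumption \ref{ass:data} with $C=1$.

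\begin{assumption}\label{ass:net}
Fix $a\ge1$, a sufficiently large $A=A(a,d,\alpha,\beta,C)$, and any $A'\ge A$. Both depths lie in $[A\log n,A'\log n]$, and $\log^An\le J,\bar J\le n^a$. The permitted widths are at least $J/\log^2n$ and $\bar J/\log^2n$, respectively.
\end{assumption}

Both assumptions are in force throughout. Minimizers of \eqref{eq:gan} exist by compactness of the parameter set. For any measurable choice of minimizer, we write
\[
\cR_n=\sup_{\mu\in\cQ}\EE\big[\dH(\hat g_\sharp\rho,\mu)\big].
\]

\subsection{Standard facts on ReLU networks}

We say that a map has \emph{cost} $s$, where $1\le s\le n^{O(1)}$, if it is realized by a ReLU network with parameters in $[-1,1]$, depth $O(\log n)$, and $\tO(s)$ neurons and nonzero parameters. Costs add under parallel evaluation and under a bounded number of compositions.

\begin{lemma}\label{lem:calculus}
The following hold for each fixed $b>0$.
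\begin{enumerate}
\item[(i)] An affine map with $O(s)$ outputs and nonzero coefficients, each coefficient at most $n^b$ in magnitude, has cost $s$. So do the minimum of $s$ numbers and any continuous univariate piecewise linear function with $O(s)$ pieces whose knots, knot values and slopes are at most $n^b$ in magnitude.
\item[(ii)] The function $\dist(t,\ZZ)$ on $[-n^b,n^b]$ has cost $1$.
\item[(iii)] The product of two bounded numbers can be computed within $n^{-b}$ at cost $1$.
\item[(iv)] Every function in a fixed ball of $\cH^r([-1,1]^k)$ is uniformly within $O(s^{-r/k})$ of a function of cost $s$.
\end{enumerate}
\end{lemma}

Part (i) follows by repeated doubling and a binary tree of minima. Part (ii) follows by iterating the tent map \cite{telgarsky}. Parts (iii) and (iv) go back to \cite{yarotsky}, and are proved with bounded weights in \cite[Lemma A.2 and Theorem 5]{sh}.

We fix a large constant $c_*$ and put
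\[
S=\lfloor J/\log^{c_*}n\rfloor,\qquad \bar S=\lfloor\bar J/\log^{c_*}n\rfloor .
\]
By Assumption \ref{ass:net}, the generators of cost $O(S)$ and the discriminators of cost $O(\bar S)$ built below belong to $\cG$ and $\cF$ once their outputs are clipped.

\begin{lemma}\label{lem:entropy}
(i) If $\hat\lambda_m$ is the empirical measure of $m$ samples from a distribution $\lambda$ on $D$, then $\EE\,\dF(\hat\lambda_m,\lambda)=\tO(\sqrt{\bar J/m})$.

(ii) For each fixed $b>0$, the set $\{g_\sharp\rho:g\in\cG\}$ has an $n^{-b}$-net $\cN$ for $\dF$ with $\log|\cN|=\tO(J)$.
\end{lemma}

\begin{proof}
On a fixed cube, networks of depth $L$ with $J$ nonzero parameters in $[-1,1]$ have sup-norm metric entropy $O(JL\log(2JL/\delta))$ at radius $\delta\le1$; see \cite[Section 7.2]{chen} or \cite[Lemma 5]{sh}, after deleting inactive neurons. Dudley's entropy integral gives (i). Each $f\in\cF$ has Lipschitz constant at most $\bar J^{A'\log n}$ for the $\ell_\infty$ norm. Covering $\cG$ at radius $n^{-b}\bar J^{-A'\log n}$ gives (ii).
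\end{proof}

\section{Distribution approximation in neural net distance}\label{sec:approx}

\begin{theorem}[Value of the game]\label{thm:approx}
We have
\[
\sup_{\mu\in\cQ}\,\inf_{g\in\cG}\dF(g_\sharp\rho,\mu)=\tilde\Theta\Big(J^{-\gamma}\min\big\{1,\sqrt{\bar J/J}\big\}\Big).
\]
Moreover, $\sup_{\mu\in\cQ}\inf_{g\in\cG}\|g_\sharp\rho-\mu\|_1=\tilde\Theta(J^{-\gamma})$.
\end{theorem}

In the worst case, a bounded discriminator as large as the generator is therefore as demanding as total variation.

The generator in the upper bound has two parts. It produces all but $\tO(J^{-\gamma})$ of the mass by rejection sampling, and it replaces the rest by about $J$ atoms. A discriminator with $\bar J\ll J$ has too few parameters to locate the atoms, which accounts for the factor $\sqrt{\bar J/J}$.

\section{Distribution estimation with a large discriminator}\label{sec:large}

We begin with an upper bound that holds for all sizes.

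\begin{theorem}[Estimation upper bound]\label{thm:upper}
Let $\Delta=J^{-\gamma}\min\{1,\sqrt{\bar J/J}\}+\sqrt{\bar J/n}$. Then
\[
\cR_n=\tO\Big(\Delta+(\Delta^2/\bar J)^{\beta/d}\Big).
\]
\end{theorem}

One might expect the term $J^{-\gamma}$ to be an artifact. It arises from details at very small scales, which contribute far less to $\dH$. A large value of the objective does not by itself imply that the minimizer is inaccurate. The next theorem shows that the term is real.

Fix an odd $C^\infty$ function $\psi:\RR\to[-1,1]$ with $\psi=1$ on $[1/4,\infty)$. We regard it as a function on $\RR^d$ through the first coordinate.

\begin{theorem}[Bias of exact minimizers]\label{thm:lower}
There is a constant $c$ with the following property. Suppose
\begin{equation}\label{eq:regime}
J\log^cn\ \le\ \bar J\ \le\ nJ^{-2\gamma}/\log^cn .
\end{equation}
Then there is $\mu\in\cQ$ such that, with probability at least $0.99$, every minimizer of \eqref{eq:gan} satisfies
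\[
(\mu-\hat g_\sharp\rho)(\psi)=\tilde\Omega(J^{-\gamma}).
\]
Consequently $\cR_n=\tilde\Omega(J^{-\gamma})$ for every $\beta\ge1$. If also $\bar J\ge J^{\gamma(d/\beta-2)}$, then $\cR_n=\tilde\Theta(J^{-\gamma})$.
\end{theorem}

The mechanism is as follows. Raise the uniform density slightly on a random quarter of the cells in one region, and lower it on the mirror cells in another. There are too many cells for the generator to record which ones were changed. It could still give each region the right mass by spreading the change evenly. But a large bounded discriminator charges the $\ell_1$ loss over the cells, and that loss favors the median change, which is zero, over the mean change. Training therefore rejects the generators that give the two regions the right mass.

\begin{corollary}[The estimator of \cite{chen}]\label{cor:chen}
Let $\epsilon=n^{-\beta/(2\beta+d)}$, $J=\tilde\Theta(\epsilon^{-d/(\alpha+1)})$ and $\bar J=\tilde\Theta(\epsilon^{-d/\beta})$. If $1\le\beta<\alpha+1$, then
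\[
\cR_n=\tilde\Theta\big(\epsilon^{\gamma d/(\alpha+1)}\big).
\]
This is \eqref{eq:truerate} for $\cQ=\cP$, and it is $\tilde\Theta(\epsilon^{\alpha/(\alpha+1)})$ for $\cQ=\cP_\square$.
\end{corollary}

\begin{proof}
The ratio $\bar J/J$ grows polynomially in $n$. Since $\gamma d\le\alpha$, the quantity $J^{-\gamma}$ is polynomially larger than $\epsilon$, while $\sqrt{\bar J/n}$ and $\bar J^{-\beta/d}$ are both $\tilde\Theta(\epsilon)$. So \eqref{eq:regime} holds, and Theorem \ref{thm:upper} matches Theorem \ref{thm:lower}.
\end{proof}

\begin{remark}
The bound stated in \cite{chen} for these sizes is $\tO(\epsilon)$. The discrepancy comes from one step in the oracle inequality of \cite[Section 7.2]{chen}. There the excess of $\dF(g_\sharp\rho,\mu)$ over a H\"older metric is bounded by the error of approximating H\"older functions by networks. That step requires the reverse approximation, of networks by H\"older functions. Our counterexample does not apply to the Lipschitz-constrained discriminators in \cite[Sections 4 and 5]{chen}. With the bounded discriminator unchanged, Theorem \ref{thm:upper} recovers the rate $\tO(\epsilon)$ once $J\ge\min\{\epsilon^{-1/\gamma},n^{1/(1+2\gamma)}\}$.
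\end{remark}

\section{Distribution estimation with a small discriminator}\label{sec:small}

Theorem \ref{thm:upper} does not require $\cF$ to approximate individual H\"older functions. It therefore remains useful at the smallest size allowed by Assumption \ref{ass:net}, where $\Delta^2=\tO(J^{-1-2\gamma}+n^{-1})$.

\begin{corollary}\label{cor:small}
If $\bar J=\lceil\log^An\rceil$, then
\[
\cR_n=\tO\Big(\big(J^{-1-2\gamma}+n^{-1}\big)^{\min\{\beta/d,\,1/2\}}\Big).
\]
In particular, $J=\lceil n^{1/(1+2\gamma)}\rceil$ gives $\cR_n=\tO(n^{-\beta/d}+n^{-1/2})$.
\end{corollary}

We note two consequences.
\begin{enumerate}
\item {\it A larger discriminator can hurt}. Let $J=\lceil n^t\rceil$ with $0<t<1/(1+2\gamma)$, and suppose $\gamma(d-2\beta)<\beta$. Then the upper bound of Corollary \ref{cor:small} is polynomially smaller than the lower bound of Theorem \ref{thm:lower}, for every discriminator in the range \eqref{eq:regime}. Overfitting is not the cause, since both proofs also apply with $\hat\mu_n$ replaced by $\mu$.
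\item {\it The parametric rate with small networks}. For $2\beta\ge d$, the rate $\tO(n^{-1/2})$ is attained on an unknown convex support, with a generator too small to store the sample.
\end{enumerate}

\section{Related work}\label{sec:related}

\noindent$\bullet$ {\bf Distribution approximation by generators}. Arora et al.\ \cite{arora} show that a mixture of $\tO(\bar J/\epsilon^2)$ components fools discriminators with $\bar J$ parameters to accuracy $\epsilon$. We apply their sampling argument to a small residual measure. Theorem \ref{thm:approx} thereby gains the factor $J^{-\gamma}$, and it shows that no further polynomial gain is possible. ReLU generators are studied in Wasserstein distance in \cite{bailey,perek,yang}. The use of tent maps to draw several noise variables from one appears in \cite{bailey}.

\smallskip
\noindent$\star$ {\it Small distinguishers}. The lower bound in Theorem \ref{thm:approx} splits the domain into blocks and chooses one cheap test on each block. We borrow this idea from attacks on pseudorandom generators \cite{dtt}. Bounding a strong metric through linear combinations of discriminators, as in Lemma \ref{lem:compare}, follows the approach of \cite{zhang}.

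\medskip
\noindent$\bullet$ {\bf Statistical properties of GANs}. Table \ref{tab:compare} lists the closest results. Huang et al.\ \cite{huang} obtain the rate of Corollary \ref{cor:small} for arbitrary distributions on a cube, using a generator that can store the sample and a discriminator of polynomial size. St\'ephanovitch, Aamari and Levrard \cite{sal} attain minimax rates in smooth models, which are faster than ours when $2\beta<d$, using networks with controlled smoothness. Kunkel and Trabs \cite{kunkel} obtain Wasserstein rates for the logistic loss by constraining the regularity of the discriminator. These works give upper bounds in settings that avoid the effect in Theorem \ref{thm:lower}. We know of no earlier matching bounds that show the exact minimizer of \eqref{eq:gan} to be polynomially suboptimal.

\begin{table}[h]
\centering\small
\caption{Bounds on the $\dH$ risk, with logarithms omitted and $\epsilon=n^{-\beta/(2\beta+d)}$.}\label{tab:compare}
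\smallskip
\begin{tabular}{l|l|l|l}
\hline
 & Generator size & Discriminator size & Risk\\\hline
\cite{chen}, as stated & $\epsilon^{-d/(\alpha+1)}$ & $\epsilon^{-d/\beta}$ & at most $\epsilon$\\
Corollary \ref{cor:chen} ($\beta<\alpha+1$) & $\epsilon^{-d/(\alpha+1)}$ & $\epsilon^{-d/\beta}$ & exactly $\epsilon^{\gamma d/(\alpha+1)}$\\\hline
\cite{huang} & $n$ & polynomial & at most $n^{-\beta/d}+n^{-1/2}$\\
Corollary \ref{cor:small} & $n^{1/(1+2\gamma)}$ & polylogarithmic & at most $n^{-\beta/d}+n^{-1/2}$\\\hline
\end{tabular}
\end{table}

\noindent$\star$ {\it Negative results and medians}. Under a cryptographic assumption, \cite{cllm} constructs generators that fool Lipschitz discriminators and are far from the data in $W_1$. Theorem \ref{thm:lower} is unconditional, holds in fixed dimension, and concerns all global minimizers. Gao et al.\ \cite{gao} connect total variation GANs with depth-based medians and use the connection to obtain robustness. In our setting, median behavior is a source of bias.

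\section{Proof of approximation theory}\label{sec:pfapprox}

\subsection{Upper bounds in Theorem \ref{thm:approx}}

The next lemma turns networks that describe the density and the support into a sampler. It is proved in Appendix \ref{app:sampler}. We write $\cX^c=\RR^d\setminus\cX$.

\begin{lemma}\label{lem:sampler}
Fix $t,b>0$ and let $\eta=\Theta(S^{-t})$. Let $\mu\in\cP$ have support $\cX$ and density $p$. Suppose $P,\Gamma:D\to\RR$ have cost $S$, that $|P-p|\le\eta$ on $\cX$, and that
\begin{equation}\label{eq:Gamma}
\Gamma(x)\le0\ \text{ if }\dist(x,\cX^c)\le\eta,
\qquad
\Gamma(x)\ge\eta\ \text{ if }\dist(x,\cX^c)\ge5\eta .
\end{equation}
Then $\mu=\mu'+\mu''$, for nonnegative measures with $\mu''(D)=O(\eta)$ and the following property. For every nonnegative measure $\lambda$ supported on at most $S$ points of $D$ with $\lambda(D)=\mu''(D)$, some $g\in\cG$ satisfies $\|g_\sharp\rho-\mu'-\lambda\|_1=O(S^{-b})$.
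\end{lemma}

\noindent$\bullet$ {\bf Describing the density and the support}. Let $\mu\in\cQ$, and let $\eta$ be a large constant multiple of $S^{-\gamma}$. Since $\cX$ is convex, Taylor's formula along segments and Whitney's extension theorem extend $p$ to $D$ with $\cH^\alpha$ norm $O(1)$. Lemma \ref{lem:calculus}(iv) then provides $P$.

By Dudley's theorem \cite{dudley}, every convex body in $D$ lies in a polytope with at most $S$ facets at Hausdorff distance $O(S^{-2/(d-1)})$. For $\cP_\square$ we use the polytope $D$ itself. In either case we have a polytope $\Pi=\{\min_iL_i\ge0\}\supset\cX$ within distance $\eta$ of $\cX$, where the $L_i$ are affine with unit gradients.

If $\Pi$ contains a ball of radius $r>\eta$, comparison of support functions shows that $\cX$ contains the concentric ball of radius $r-\eta$. Thus $\min_iL_i\le\dist(\cdot,\cX^c)+\eta$ everywhere. Also $\min_iL_i\ge\dist(\cdot,\cX^c)$ on $\cX$. So $\Gamma=\min_iL_i-2\eta$ satisfies \eqref{eq:Gamma}.

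\medskip
\noindent$\bullet$ {\bf Replacing the residual by atoms}. Apply Lemma \ref{lem:sampler} with $b=\gamma+1/2$. Lemma \ref{lem:entropy}(i), applied to the normalization of $\mu''$, gives an admissible $\lambda$ with
\[
\dF(\lambda,\mu'')=\tO\big(\eta\sqrt{\bar J/S}\big).
\]
(Take $\lambda=0$ if $\mu''=0$.) We also have $\dF(\lambda,\mu'')\le\|\lambda-\mu''\|_1=O(\eta)$. Adding the error $O(S^{-b})$ proves both upper bounds.

\subsection{A family of hard distributions}\label{sec:family}

Both lower bounds use the same family. If $\gamma=\alpha/d$, put $(k,r)=(d,\alpha)$ and call this Case 1. Otherwise put $(k,r)=(d-1,2)$ and call this Case 2. In both cases $\gamma=r/k$. Let $y$ denote the first $k$ coordinates of $x$.

Put $b=(a+1)(\gamma+1)$, and let $\cN$ be the net from Lemma \ref{lem:entropy}(ii). Let $N$ be the least power of $2^k$ with $N\ge10^5(J+\log|\cN|)$. Then $N=\tilde\Theta(J)$ and $N\le n^{a+1}$. Divide $[1/4,3/4]^k$ into $N$ cubical cells of side $h=N^{-1/k}/2$, with centers $y_1,\dots,y_N$.

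Fix an even $C^\infty$ probability density $\vartheta$ supported in $[-\frac1{4k},\frac1{4k}]^k$. For $\omega\in\{0,1\}^N$ and a small constant $c_0>0$, let
\[
B_\omega(y)=c_0h^r\sum_{i=1}^N\omega_i\Big[\vartheta\Big(\frac{y-y_i}h\Big)-\vartheta\Big(\frac{y+y_i}h\Big)\Big].
\]
This function has integral zero, and $\|B_\omega\|_{\cH^r}=O(c_0)$.

\begin{itemize}
\item In Case 1, $\mu_\omega$ has density $2^{-d}+B_\omega$ on $D$.
\item In Case 2, $\mu_\omega$ is uniform on
\[
\cX_\omega=\big\{(y,x_d)\in D:\ x_d\ge\|y\|_2^2/(2d)-B_\omega(y)\big\}.
\]
The Hessian of $B_\omega$ is $O(c_0)$, so $\cX_\omega$ is convex. Its volume does not depend on $\omega$ and lies in $[2^{d-2},2^{d-1}]$.
\end{itemize}

Thus $\mu_\omega\in\cQ$ when $c_0$ is small. Write $\mu_0$ for the member with $\omega=0$. The $y$-marginal of $\mu_\omega-\mu_0$ has density $c_1B_\omega$, where $c_1=1$ in Case 1 and $c_1=1/\vol(\cX_0)$ in Case 2. Each bump has mass $w=c_0c_1h^{r+k}$, and
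\begin{equation}\label{eq:family}
\|\mu_\omega-\mu_0\|_1=2w\sum_i\omega_i,\qquad Nw=\Theta(N^{-\gamma}),\qquad n^{-b}=O(w).
\end{equation}

\subsection{Lower bounds in Theorem \ref{thm:approx}}

A discriminator can test about $\bar J$ regions at once, each at its own frequency.

\begin{lemma}\label{lem:fourier}
Let $K=O(\bar S)$, and let $\chi_1,\dots,\chi_K:D\to[0,1]$ satisfy $\sum_j\chi_j\le1$. Suppose each $\chi_j$ can be uniformly approximated at cost $1$ within any fixed negative power of $n$. Let $\|\xi_j\|_2\le n^{O(1)}$. Then, for fixed $b>0$ and all distributions $\mu,\nu$ on $D$,
\[
\sum_{j=1}^K\Big|\int\chi_j(x)e^{2\pi\mathrm i\,\xi_j\cdot x}\,d(\mu-\nu)(x)\Big|\le3\big(\dF(\mu,\nu)+n^{-b}\big).
\]
\end{lemma}

\begin{proof}
Let $\Lambda(t)=1-4\dist(t,\ZZ)$. Then $|\Lambda|\le1$, $\Lambda(t+1/2)=-\Lambda(t)$, and
\[
\int_0^1\Lambda(t-\theta)e^{2\pi\mathrm i\theta}\,d\theta=\frac4{\pi^2}e^{2\pi\mathrm it}.
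\]
Hence, for some shift $\theta_j$, the integral of $\chi_j(x)\Lambda(\xi_j\cdot x-\theta_j)$ against $\mu-\nu$ is at least $4/\pi^2$ times the $j$-th summand. The sum of these $K$ functions is bounded by $1$. By Lemma \ref{lem:calculus}, it is within $n^{-b}/2$ on $D$ of a member of $\cF$. Since $\pi^2/4<3$, the claim follows.
\end{proof}

\noindent$\bullet$ {\bf Separating the hard distributions}. Let $\omega,\omega'$ differ in at least $N/8$ places. Let $K$ be the largest power of $2^k$ not exceeding $\min\{N,\bar S\}$, and group the cells into $K$ congruent cubical blocks. Let $\chi_j$ be $4/h$ times the $\ell_\infty$ distance from $y$ to the complement of block $j$, capped at $1$. It has cost $1$ and equals $1$ on the bumps in that block.

For $\xi\in[-1/2,1/2]^k$ we have
\[
\int\chi_j\,e^{2\pi\mathrm i\,\xi\cdot y/h}\,d(\mu_\omega-\mu_{\omega'})
=w\,\hat\vartheta(\xi)\sum_{i\in\text{block }j}(\omega_i-\omega_i')e^{2\pi\mathrm i\,\xi\cdot y_i/h},
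\]
where $\hat\vartheta(\xi)=\int\vartheta(y)\cos(2\pi\xi\cdot y)\,dy\ge\cos(\pi/4)$. The points $y_i/h$ differ by integer vectors, so the exponentials are orthonormal in $\xi$.

Suppose block $j$ contains $m_j$ disagreements. By Parseval's identity, some $\xi$ makes the last sum at least $\sqrt{m_j}\ge m_j\sqrt{K/N}$ in modulus. Summing over $j$, and using Lemma \ref{lem:fourier} and \eqref{eq:family}, we get
\[
\dF(\mu_\omega,\mu_{\omega'})\ge\frac{w\sqrt{NK}}{24\sqrt2}-n^{-b}\ge\frac{w\sqrt{NK}}{40}=:s .
\]

\noindent$\bullet$ {\bf Counting}. The Varshamov--Gilbert bound \cite[Lemma 2.9]{tsybakov} gives at least $2^{N/8}>|\cN|$ words at pairwise Hamming distance at least $N/8$. Suppose each corresponding $\mu_\omega$ were within $s/4$ of a generated distribution. Then two of them would be within $s/4+n^{-b}<s/2$ of the same member of $\cN$, which contradicts the separation. The worst-case approximation error is therefore at least
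\[
s/4=\Theta\big(N^{-\gamma}\sqrt{K/N}\big)=\tilde\Theta\Big(J^{-\gamma}\min\big\{1,\sqrt{\bar J/J}\big\}\Big).
\]
Taking $\bar J=J$ and using $\dF\le\|\cdot\|_1$ gives the lower bound in total variation. This completes the proof of Theorem \ref{thm:approx}. \qed

\section{Proof of statistical theory}\label{sec:pfstat}

By optimality and the triangle inequality, every minimizer of \eqref{eq:gan} satisfies
\begin{equation}\label{eq:oracle}
\dF(\hat g_\sharp\rho,\mu)\le\inf_{g\in\cG}\dF(g_\sharp\rho,\mu)+2\dF(\hat\mu_n,\mu).
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{lemma}\label{lem:compare}
Let $\mu,\nu$ be distributions on $D$, and put $\delta=\dF(\mu,\nu)+1/n$. Then
\[
\dH(\mu,\nu)=\tO\big(\delta+(\delta^2/\bar J)^{\beta/d}\big).
\]
\end{lemma}

\begin{proof}
Put $s=1/\lfloor\bar S^{1/d}\rfloor$ and $M=\lceil\delta^{-2/d}\rceil$. Since $1/n\le\delta\le3$, we have $M=\Theta(\delta^{-2/d})$ and $M\le n$. Let $x_j$ run over the $O(\bar S)$ points of $s\ZZ^d\cap D$. Let $\chi_j$ be the tensor product hat function supported in $x_j+[-s,s]^d$. These functions sum to $1$ on $D$ and satisfy the hypotheses of Lemma \ref{lem:fourier}.

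Fix a smooth cutoff $\zeta$ that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. Given $f$ with $\|f\|_{\cH^\beta}\le1$, let $T_j$ be the Taylor polynomial of $z\mapsto f(x_j+sz)$ at $0$, of degree $\lceil\beta\rceil-1$. Write
\[
\zeta(z)f(x_j+sz)=\zeta(z)T_j(z)+E_j(z),
\]
and extend both terms with period $4$ in each coordinate. We truncate their Fourier series to cubes of frequencies.

The first term has derivatives of each fixed order bounded by $O(1)$. Its Fourier coefficients thus have $\ell_1$ norm $O(1)$, and truncation at order $n$ has uniform error $O(1/n)$.

The second term has $\|E_j\|_{\cH^\beta}=O(s^\beta)$. By Jackson's theorem and the $O(\log^d(2M))$ bound on the Lebesgue constant, truncation at order $M$ has uniform error $\tO(s^\beta M^{-\beta})$. Jackson's theorem and Parseval's identity also bound the $\ell_2$ norm of the coefficients in the $i$-th dyadic shell by $O(s^\beta2^{-i\beta})$. By the Cauchy--Schwarz inequality, the retained coefficients have $\ell_1$ norm $\tO\big(s^\beta(1+M^{d/2-\beta})\big)$.

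On the support of $\chi_j$, the function $f$ is therefore within $\tO(1/n+s^\beta M^{-\beta})$ of an exponential sum. Its frequencies are $n^{O(1)}$, and its coefficients have $\ell_1$ norm $\tO(1+s^\beta M^{d/2-\beta})$. For each $j$, let $\xi_j$ be the frequency in this sum that maximizes $|\int\chi_je^{2\pi\mathrm i\,\xi\cdot x}\,d(\mu-\nu)|$. Since $f=\sum_j\chi_jf$ on $D$, Lemma \ref{lem:fourier} with $b=1$ gives
\[
(\mu-\nu)(f)\le\tO\Big(\frac1n+s^\beta M^{-\beta}+\big(1+s^\beta M^{d/2-\beta}\big)\delta\Big)=\tO\big(\delta+s^\beta\delta^{2\beta/d}\big).
\]
Finally, $s=\tilde\Theta(\bar J^{-1/d})$.
\end{proof}

Take $\nu=\hat g_\sharp\rho$. By \eqref{eq:oracle}, Theorem \ref{thm:approx} and Lemma \ref{lem:entropy}(i), we have $\EE\delta=\tO(\Delta)$. If $2\beta<d$, Theorem \ref{thm:upper} follows from Jensen's inequality. If $2\beta\ge d$, the second term in Lemma \ref{lem:compare} is $O(\delta)$, and the theorem follows directly. \qed

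\subsection{Proof of Theorem \ref{thm:lower}}

We use the family of Section \ref{sec:family}. By \eqref{eq:regime} with $c$ large, $N\le\bar S$.

\medskip
\noindent$\bullet$ {\bf Constructing discriminators}. Lemma \ref{lem:calculus}(iv) gives a univariate $\psi_1$ of cost $N$ with $|\psi_1-\psi|\le\varepsilon=O(N^{-\gamma-1})$ on $[-1,1]$. Put $\tilde\psi=\clip(\psi_1/(1-\varepsilon))$, again as a function of $x_1$. On $D$ we have $|\tilde\psi-\psi|=O(w)$, and $\tilde\psi=\psi=\pm1$ where $\pm x_1\ge1/4$.

Define
\[
\phi_i(y)=\min\big\{1,\ (2-4\|y-y_i\|_\infty/h)_+\big\},\qquad\Phi_i(x)=\phi_i(y)-\phi_i(-y).
\]
The function $\phi_i$ equals $1$ on the $i$-th bump and vanishes outside the interior of the $i$-th cell. Hence $(\mu_\omega-\mu_0)(\Phi_i)=2w\omega_i$. For $I\subset\{1,\dots,N\}$, let
\[
f_I=2\sum_{i\in I}\Phi_i-\tilde\psi .
\]
At each point at most one $\Phi_i$ is nonzero, and there $\tilde\psi$ equals its sign. So $|f_I|\le1$ on $D$. Since $f_I$ has cost $O(N)$, both $f_I$ and $-f_I$ agree on $D$ with members of $\cF$. The choice $I=\emptyset$ shows the same for $\pm\tilde\psi$.

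\medskip
\noindent$\bullet$ {\bf Bounding the objective from below}. Let $\nu$ be any distribution on $D$. Put $\sigma=\mu_\omega-\nu$ and $t_i(\nu)=(\nu-\mu_0)(\Phi_i)$, so that $\sigma(\Phi_i)=2w\omega_i-t_i(\nu)$. Test $\sigma$ with $f_I$ for $I=\{i:\sigma(\Phi_i)>0\}$, and with $-f_I$ for the complementary set. This gives
\[
\dF(\mu_\omega,\nu)\ge2\sum_i\sigma(\Phi_i)_+-\sigma(\tilde\psi),
\qquad
\dF(\mu_\omega,\nu)\ge2\sum_i\sigma(\Phi_i)_-+\sigma(\tilde\psi).
\]
Average the two inequalities with weights $3/4$ and $1/4$. In terms of the quantile loss $\ell(t)=\frac34t_++\frac14t_-$, we obtain
\begin{equation}\label{eq:key}
\dF(\mu_\omega,\nu)+\tfrac12(\mu_\omega-\nu)(\tilde\psi)\ \ge\ 2\sum_{i=1}^N\ell\big(2w\omega_i-t_i(\nu)\big).
\end{equation}

\noindent$\bullet$ {\bf Choosing a pattern that no generator predicts}. Let the $\omega_i$ be independent Bernoulli$(1/4)$ variables. Since $\ell(t)\ge3t/4$ and $\ell(-t)\ge t/4$, every real $t$ satisfies
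\[
\EE\,\ell(2w\omega_i-t)=\tfrac14\ell(2w-t)+\tfrac34\ell(-t)\ge\tfrac3{16}(2w-t)+\tfrac3{16}t=\tfrac38w .
\]
For fixed $\nu$, the right side of \eqref{eq:key} thus has mean at least $0.75Nw$. Each variable $\ell(2w\omega_i-t_i(\nu))$ lies in an interval of length $2w$. By Hoeffding's inequality, the right side of \eqref{eq:key} is below $0.73Nw$ with probability at most $e^{-N/20000}$. Likewise, $\sum_i\omega_i>0.26N$ with probability at most $e^{-N/5000}$.

Our choice of $N$ gives $|\cN|e^{-N/20000}+e^{-N/5000}<1$. So we can fix $\omega$ for which neither event occurs for any $\nu\in\cN$. Set $\mu=\mu_\omega$. Moving $\nu$ by $n^{-b}$ in $\dF$ changes the left side of \eqref{eq:key} by at most $2n^{-b}=O(w)$. Therefore
\begin{equation}\label{eq:uniform}
\dF(\mu,g_\sharp\rho)+\tfrac12(\mu-g_\sharp\rho)(\tilde\psi)\ge0.73Nw-O(w)\qquad\text{for all }g\in\cG .
\end{equation}
By \eqref{eq:family}, we also have $\|\mu-\mu_0\|_1\le0.52Nw$.

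\medskip
\noindent$\bullet$ {\bf Exhibiting a competitor}. We claim that some $g_0\in\cG$ has $\|(g_0)_\sharp\rho-\mu_0\|_1\le0.01Nw$. In Case 1, the affine map from $[0,1]^d$ onto $D$ generates $\mu_0$ exactly.

In Case 2, the density of $\mu_0$ is constant on $\cX_0$. The function
\[
\min\big\{x_d-\|y\|_2^2/(2d),\ 1-|x_1|,\dots,1-|x_d|\big\}
\]
is $2$-Lipschitz on $D$, is nonpositive outside the interior of $\cX_0$, and is at least $\dist(x,\cX_0^c)$ on $\cX_0$. Approximate it within $\eta=S^{-3}$ at cost $1$ and subtract $3\eta$. The result satisfies \eqref{eq:Gamma}. Lemma \ref{lem:sampler}, with a single atom and both exponents equal to $3$, gives $g_0$ with error $O(S^{-3})$. This is $o(N^{-\gamma})$, because $\gamma\le2$ in Case 2 and $J\ge\log^An$ with $A$ large. The claim follows.

\medskip
\noindent$\bullet$ {\bf Putting together}. By Lemma \ref{lem:entropy}(i) and \eqref{eq:regime} with $c$ large, $\EE\,\dF(\hat\mu_n,\mu)\le10^{-4}Nw$. By Markov's inequality, $\dF(\hat\mu_n,\mu)\le0.01Nw$ with probability at least $0.99$. On this event, \eqref{eq:oracle} and $\dF\le\|\cdot\|_1$ show that every minimizer satisfies
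\[
\dF(\mu,\hat g_\sharp\rho)\le(0.52+0.01+0.02)Nw=0.55Nw .
\]
Substituting into \eqref{eq:uniform} and replacing $\tilde\psi$ by $\psi$, we get
\[
(\mu-\hat g_\sharp\rho)(\psi)\ge0.36Nw-O(w)\ge Nw/4=\tilde\Omega(J^{-\gamma}).
\]
A fixed multiple of $\psi$ lies in the unit ball of $\cH^\beta(\RR^d)$, so $\cR_n=\tilde\Omega(J^{-\gamma})$.

Finally, \eqref{eq:regime} gives $\Delta\le2J^{-\gamma}$. If $\bar J\ge J^{\gamma(d/\beta-2)}$, then $(\Delta^2/\bar J)^{\beta/d}=O(J^{-\gamma})$, and Theorem \ref{thm:upper} supplies the matching upper bound. \qed

\begin{remark}
For $\beta=1$ and $\cQ=\cP_\square$, the lower bound does not need a large depth constant. Take $\psi=\tilde\psi=\clip(4x_1)$. Then $hf_I/8$ has bounded depth and $O(N)$ parameters in $[-1,1]$, and summing $8/h=O(N)$ copies of the output recovers $f_I$. The competitor $g_0$ is affine, and Lemma \ref{lem:entropy} uses only the upper bound on depth. So no choice of the positive constants in the network sizes of \cite{chen} restores the stated Wasserstein rate.
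\end{remark}

\section{Conclusion and discussion}\label{sec:discuss}

We have determined how well a ReLU generator can fool bounded ReLU discriminators of a given size. When the discriminator is sufficiently large and data are ample, the worst-case error of the trained generator on smooth test functions equals its approximation rate in total variation, up to logarithms. This gives the true Wasserstein rate of the estimator in \cite{chen}.

\medskip
\noindent{\bf Other generator architectures}. The proof of Theorem \ref{thm:lower} uses only two properties of $\cG$: its metric entropy is $\tO(J)$, and it nearly generates $\mu_0$. Any architecture with these properties has the same bias.

\medskip
\noindent{\bf Remaining regimes}. We have not shown that Theorem \ref{thm:upper} is sharp for exact minimizers when $\bar J<J$, or when $\sqrt{\bar J/n}$ dominates. In particular, for the sizes of \cite{chen} with $\beta\ge\alpha+1$, we have only an upper bound. Our lower bound compares objective values up to a small constant factor, whereas in these regimes we control them only up to logarithms.

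\medskip
\noindent{\bf Computational concerns}. The proof of Theorem \ref{thm:lower} tolerates an optimization error of $0.01Nw$, so more accurate optimization cannot remove the bias. Gradient training may never find the steep discriminators that cause it. Whether it does is left open.

\appendix
\section{Proof of Lemma \ref{lem:sampler}}\label{app:sampler}

We implement von Neumann's rejection sampler. A histogram proposal makes rejection so unlikely that a bounded number of trials suffices, and this keeps the depth logarithmic. We extend $p$ by zero outside $\cX$. By convexity, the points within distance $\delta\le1$ of $\partial\cX$ have volume $O(\delta)$.

\medskip
\noindent$\bullet$ {\bf Splitting the distribution}. Partition $D$ into at most $S$ congruent cubes $Q_i$ of side $h=\Theta(S^{-1/d})$. Partition each $Q_i$ into fine cubes of side $h2^{-m}$. Choose $m=O(\log n)$ so large that $S2^{-m}\le S^{-b}$, that the fine cubes have diameter at most $\eta$, and that $p$ varies by at most $\eta$ on each fine cube contained in $\cX$.

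The function
\[
u=\big(\min\{P-2\eta,\ C\Gamma/\eta\}\big)_+
\]
has cost $S$. Let $\mu'$ have constant density $u(x)$ on the fine cube with lower corner $x$.

If $u(x)>0$, then $\dist(x,\cX^c)>\eta$. The fine cube then lies in $\cX$, and $u(x)\le p(x)-\eta\le p$ throughout it. Hence $\mu''=\mu-\mu'$ is nonnegative. If $\dist(x,\cX^c)\ge5\eta$, then $C\Gamma(x)/\eta\ge C\ge p(x)$, so $u(x)\ge p(x)-3\eta\ge p-4\eta$ throughout the fine cube. The other fine cubes meet $\cX$ only within distance $6\eta$ of its boundary. Thus $\mu''(D)=O(\eta)$.

\medskip
\noindent$\bullet$ {\bf An ideal sampler}. Put $v_i=\sup_{Q_i}p$ and $Z=\sum_iv_ih^d+\lambda(D)$. Treating interior and boundary cubes separately gives
\[
0\le Z-1=O\big(h^{\min\{\alpha,1\}}+\eta\big).
\]
Divide $[0,1]$ into one interval of length $v_ih^d/Z$ for each cube $Q_i$, and one of length $\lambda(\{x\})/Z$ for each atom $x$. Define step functions $(\mathsf x,\mathsf e,\mathsf v)$ on $[0,1]$ as follows. On the interval of $Q_i$ they equal the lower corner of $Q_i$, the number $1$, and $v_i$. On the interval of an atom $x$ they equal $(x,0,0)$.

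A trial draws independent $U,V\sim{\rm Unif}[0,1]$ and $Y$ uniform on $2^{-m}\{0,\dots,2^m-1\}^d$. With minima taken coordinatewise, it forms
\[
X=\mathsf x(U)+h\min\{\mathsf e(U),Y\},\qquad
G=u(X)+1-\mathsf e(U)-\mathsf v(U)V,
\]
and accepts if $G>0$. Its output is $X+h2^{-m}\min\{\mathsf e(U),R\}$. Here $R$ is uniform on $[0,1]^d$, independent of the other variables, and shared by all trials.

An atom $x$ is proposed and accepted with probability $\lambda(\{x\})/Z$. Since $u(x)\le v_i$, a fine corner $x$ of $Q_i$ is proposed and accepted with probability $u(x)(h2^{-m})^d/Z$. So a trial accepts with probability $1/Z$, and an accepted output has law $\mu'+\lambda$.

Run $T$ independent trials and return the first accepted output, or $0$ if there is none. The probability that none is accepted is at most $(Z-1)^T$. This is $O(S^{-b})$ for a large constant $T$.

\medskip
\noindent$\bullet$ {\bf Implementing the sampler}. For $s\in\{0,1\}$ and $x,x'\in[-1,1]$, the function
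\[
\sel(s,x,x')=(x+2s-1)_++(x'+1-2s)_+-1
\]
returns $x$ if $s=1$ and $x'$ if $s=0$. Put ${\rm ramp}(t)=\min\{1,(2^mt)_+\}$.

\smallskip
\noindent$\star$ {\it Randomness}. For $t\in[0,2^m]$, the expression
\[
\sel\Big({\rm ramp}\big(\tfrac14-\dist(t-\tfrac14,\ZZ)\big),\ \dist(t,\ZZ),\ 1-\dist(t,\ZZ)\Big)
\]
has cost $1$. It equals the fractional part of $t$ unless $t$ is within $2^{-m}$ of $\frac12\ZZ$. Let $z\sim\rho$. Applying this expression to $t=2^mz_1$ separates the first base-$2^m$ digit of $z_1$ from the remainder, except with probability $O(2^{-m})$. The true digit and remainder are independent and uniform.

Repeat this $T(d+2)$ times. The digits supply every $Y$, as well as the $m$-bit truncations of every $U$ and $V$. The last remainder, together with $z_2,\dots,z_d$, supplies $R$. To couple the network with the ideal sampler, complete each truncated $U$ and $V$ by independent auxiliary digits.

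\smallskip
\noindent$\star$ {\it Proposals}. On the grid $2^{-m}\ZZ\cap[0,1]$, the step functions agree with piecewise linear functions having $O(S)$ pieces and slopes $O(2^m)$. These have cost $S$. The probability that $U$ and its truncation fall in different intervals is $O(S2^{-m})$.

\smallskip
\noindent$\star$ {\it Acceptance}. Outside the preceding exceptional events, the network computes $X$ and $u(X)$ exactly. By Lemma \ref{lem:calculus}(iii), it computes $G$ within $O(2^{-m})$. Applying ${\rm ramp}$ gives the correct acceptance bit unless $|G|\le C'2^{-m}$, for a constant $C'$. For atoms $G\ge1$. For cubes, the probability of this event is at most
\[
\sum_{i:\,v_i>0}\frac{v_ih^d}Z\cdot\frac{2C'2^{-m}}{v_i}=O(2^{-m}).
\]

\noindent$\star$ {\it Output}. We select the first accepted output by $T$ applications of $\sel$ in each coordinate, and then clip. The resulting map is a bounded number of compositions of maps of cost $O(S)$, so it belongs to $\cG$. It agrees with the ideal sampler except with probability $O(S2^{-m})=O(S^{-b})$. Hence $\|g_\sharp\rho-\mu'-\lambda\|_1=O(S^{-b})$. \qed

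\end{document}
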